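# Stationarity removes the dominating coefficients: sharp rates for kernel density and hazard estimators under widely orthant dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove a tail probability inequality for widely orthant dependent (WOD) random variables. It implies that a strictly stationary WOD sequence whose dominating coefficients satisfy $\liminf n^{-1}\log g(n)=0$ is negatively orthant dependent. For such samples and kernels of bounded variation, the stochastic error of the kernel density estimator is $O(\sqrt{\log n/(nh_n^2)})$ completely, with no dependence on $g$. For sufficiently regular continuous kernels and bandwidths $h_n\downarrow0$ with $nh_n\to\infty$, the almost sure order at a fixed point improves to $\sqrt{\log\log n/(nh_n^2)}$. We give the constants in both pointwise bounds. They are optimal when the density is continuous and positive at the point, the kernel is continuous at zero, and $h_n$ is regularly varying with index in $(-1/2,0)$. For the rectangular kernel and $h_n=n^{-\beta}$, $0<\beta<1/2$, the iterated logarithm bound can fail, and we find its sharp replacement. The pointwise results carry over to the hazard estimator when the density is bounded and the survival function is positive at the point.

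**Keywords:** Widely orthant dependent, stationarity, kernel density estimator, hazard function, complete convergence, law of the iterated logarithm.

**Mathematics Subject Classification:** 60E15, 60F15, 60G10, 62G07.

## 1 Introduction

Kernel estimation of a hazard function goes back to Watson and Leadbetter (1964). Its accuracy is governed by that of the density estimator of Rosenblatt (1956) and Parzen (1962). This paper studies both estimators for stationary observations that satisfy only an orthant dependence condition.

Let $\{X_n,n\ge1\}$ have common density $f$ and distribution function $F$. For a kernel $K$ and bandwidths $h_n>0$, put

$$\tilde f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i\le x).\tag{1.1}$$

The hazard function and its estimator are

$$H(x)=\frac{f(x)}{1-F(x)},\qquad \tilde H_n(x)=\frac{\tilde f_n(x)}{1-F_n(x)},\tag{1.2}$$

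with $\tilde H_n(x)=0$ if $F_n(x)=1$.

Following Wang, Wang and Gao (2013), the sequence is *widely orthant dependent* (WOD) if there are finite numbers $g(n)\ge1$ such that, for all $n$ and all real $x_1,\dots,x_n$,

$$\mathbb P\Big(\bigcap_{i\le n}\{X_i>x_i\}\Big)\le g(n)\prod_{i\le n}\mathbb P(X_i>x_i),\qquad \mathbb P\Big(\bigcap_{i\le n}\{X_i\le x_i\}\Big)\le g(n)\prod_{i\le n}\mathbb P(X_i\le x_i).\tag{1.3}$$

The $g(n)$ are the dominating coefficients. The sequence is *extended negatively dependent* if $g$ can be taken bounded, and *negatively orthant dependent* (NOD) if one can take $g\equiv1$.

In the spirit of Hsu and Robbins (1947), we write $Y_n=O(a_n)$ *completely* if $\sum_n\mathbb P(|Y_n|>ca_n)<\infty$ for some constant $c$.

Li, Zhou and Liu (2018) obtained strong convergence rates for (1.1) and (1.2) from a Bernstein-type inequality for WOD variables. Wang, Wu and Tang (2022) also studied strong consistency under WOD. For strictly stationary WOD samples, a monotone kernel, a twice differentiable density and suitably small bandwidths, Zeblah and Benaissa (Theorems 3.1 and 3.2) state that

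$$|\tilde f_n(x)-f(x)|=O\Big(\frac{\log^{\kappa}(ng(n))}{n^{\alpha/(1+\alpha)}h_n}\Big)\ \text{ completely},\qquad \kappa=1-\frac1{p(1+\alpha)},\tag{1.4}$$

where $p>1$, $0<\alpha\le1$, and the rate is assumed to tend to zero. The usual exponential inequalities for WOD variables carry a factor $g(n)$, and even the Hoeffding form leads to a stochastic error of order $\sqrt{\log(ng(n))/(nh_n^2)}$. Under a different condition, $m$-linearly extended negative quadrant dependence, Ba, Feng, Shi and Lyu (2026) recently gave the uniform almost sure rate $\sqrt{\log n/(nh_n^2)}+h_n^2$.

We consider strictly stationary WOD samples with $\liminf n^{-1}\log g(n)=0$, which includes every sample covered by (1.4). There are three main contributions.

1. Such a sample is necessarily NOD (Lemma 2.2). Hence $g$ disappears from the complete convergence rate, for every kernel of bounded variation (Theorem 3.1).
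2. For regular continuous kernels and $h_n\downarrow0$ with $nh_n\to\infty$, the factor $\log n$ can be replaced by $\log\log n$ in the pointwise almost sure rate (Theorem 3.2). With a second-order kernel and a bounded, twice differentiable density, a suitable bandwidth gives the error $O((\log\log n/n)^{1/3})$. This holds even for $g(n)=e^{n/\log n}$, where a bound containing $\log g(n)$ gives no polynomial rate.
3. Under the conditions on $f$, $K$ and $h_n$ stated in the abstract, both pointwise bounds have optimal constants among stationary ergodic samples (Theorem 3.3). The rectangular kernel has a strictly worse almost sure order in the worst case (Theorem 3.4).

For comparison, the almost sure order for independent samples is $\sqrt{\log\log n/(nh_n)}$ (Hall, 1981). Stationarity is essential to our argument, and we make no claim about rates for nonstationary WOD samples. Section 2 contains the probability inequalities and the construction of extremal sequences. Section 3 contains the main results and their proofs.

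## 2 Some lemmas

Throughout, $K$ is integrable and right-continuous, with finite total variation $V$. We write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm and $\bar\Phi$ for the standard normal tail. Put

$$\sigma(y)=\sqrt{F(y)(1-F(y))},\qquad S_n(y)=n(F_n(y)-F(y)),\qquad M_n(y)=\max_{j\le n}|S_j(y)|,$$

with $S_0=0$. Since $K(t)=\int\mathbb I(v\le t)\,dK(v)$, we have the classical representation (Nadaraya, 1965)

$$T_n=T_n(x):=nh_n\big(\tilde f_n(x)-\mathbb E\tilde f_n(x)\big)=\int S_n(x-h_nv)\,dK(v).\tag{2.1}$$

The first lemma shows that $\log g(n)$ bounds the total violation of NOD over disjoint groups of observations. The product expansion in its proof is familiar from Chernoff bounds for dependent indicators (Panconesi and Srinivasan, 1997). Here it is applied to whole orthant events. For $0<q<p\le1$, let

$$d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}>0,$$

and let $d(p,q)=0$ when $p\le q$.

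**Lemma 2.1.** *Suppose that (1.3) holds, and let $D_1,\dots,D_L$ be disjoint subsets of $\{1,\dots,n\}$. Put*

$$A_j=\bigcap_{i\in D_j}\{X_i>x_i\},\qquad p_j=\mathbb P(A_j),\qquad q_j=\prod_{i\in D_j}\mathbb P(X_i>x_i).$$

*Then*

$$\sum_{j=1}^Ld(p_j,q_j)\le\log g(n).\tag{2.2}$$

*The same holds with all the events $\{X_i>x_i\}$ replaced by $\{X_i\le x_i\}$.*

**Proof.** Letting the unused thresholds in (1.3) tend to $-\infty$ gives $\mathbb P(\bigcap_{j\in J}A_j)\le g(n)\prod_{j\in J}q_j$ for every $J\subset\{1,\dots,L\}$. For $t_j\ge0$, Jensen's inequality and expansion of the product yield

$$\exp\Big(\sum_jt_jp_j\Big)\le\mathbb E\prod_j\big(1+(e^{t_j}-1)\mathbb I(A_j)\big)\le g(n)\prod_j(1-q_j+q_je^{t_j}).$$

Take logarithms and use $\sup_{t\ge0}\{tp-\log(1-q+qe^t)\}=d(p,q)$. Lower orthants are treated in the same way. $\square$

**Lemma 2.2.** *Let $\{X_n\}$ be strictly stationary and WOD. If $\liminf n^{-1}\log g(n)=0$, then $\{X_n\}$ is NOD. In particular, every strictly stationary extended negatively dependent sequence is NOD.*

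**Proof.** Otherwise some upper or lower orthant event for $(X_1,\dots,X_m)$ has probability $p$ greater than the product $q$ of its marginal probabilities. Necessarily $q>0$. By stationarity, its translates by multiples of $m$ have the same $p$ and $q$. Lemma 2.1 then gives

$$\log g(n)\ge\lfloor n/m\rfloor\,d(p,q)\qquad\text{for all }n,$$

which contradicts the hypothesis. $\square$

The next lemma is a maximal inequality that preserves the Gaussian constant. It uses the usual blocking and bisection method; see Móricz, Serfling and Stout (1982).

**Lemma 2.3.** *Let $\{X_n\}$ be NOD with common distribution function $F$. Then*

$$\mathbb P(|S_n(y)|>t)\le2e^{-2t^2/n}\qquad(t>0).\tag{2.3}$$

*Moreover, for every $\varepsilon>0$ there is $r_0$, depending only on $\varepsilon$, such that*

$$\|M_n(y)\|_r\le(\sigma(y)+\varepsilon)\sqrt{nr/e}\qquad(y\in\mathbb R,\ r_0\le r\le n/r_0).\tag{2.4}$$

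**Proof.** We suppress $y$. Write $e^{\lambda\mathbb I(X_i\le y)}$ as $1+(e^\lambda-1)\mathbb I(X_i\le y)$ if $\lambda\ge0$, and as $e^\lambda+(1-e^\lambda)\mathbb I(X_i>y)$ if $\lambda<0$. Expanding the product gives

$$\mathbb Ee^{\lambda(S_{j+l}-S_j)}\le e^{l\Lambda(\lambda)},\qquad\Lambda(\lambda)=\log(1-F+Fe^\lambda)-\lambda F.$$

We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(\lambda)\le\min(1/4,\sigma^2e^{|\lambda|})$. Hence

$$\mathbb Ee^{\lambda(S_{j+l}-S_j)}\le\exp\big\{\tfrac12l\lambda^2\min(1/4,\sigma^2e^{|\lambda|})\big\},\tag{2.5}$$

and (2.3) follows by Markov's inequality.

Suppose that $\mathbb Ee^{\pm\lambda Y}\le e^{ns^2\lambda^2/2}$ at $\lambda=s^{-1}\sqrt{r/n}$. The inequality $|Y|^r\le(r/(e\lambda))^re^{\lambda|Y|}$ then gives

$$\|Y\|_r\le2^{1/r}s\sqrt{nr/e}.\tag{2.6}$$

With $s=1/2$ and $r\ge4$, this shows that $\|S_{j+l}-S_j\|_r\le\sqrt{lr}$ for all $j,l$. Choose $m$ with $l\le2^m<2l$. Every initial segment of $\{1,\dots,2^m\}$ is a disjoint union of dyadic intervals of distinct lengths. Therefore

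$$\Big\|\max_{i\le l}|S_{j+i}-S_j|\Big\|_r\le\sum_{t=0}^m2^{t/r}\sqrt{2^{m-t}r}\le9\sqrt{lr}.$$

Now take $s=\sigma+\varepsilon/2$ and $\lambda=s^{-1}\sqrt{r/n}$. If $r/n$ is small enough in terms of $\varepsilon$, then $\sigma^2e^\lambda\le s^2$, so (2.6) applies to every $S_j$ with $j\le n$. Split $\{1,\dots,n\}$ into at most $L$ intervals of length at most $l=\lceil n/L\rceil$. Bounding separately the sums at their starting points and the increments inside them, we get

$$\|M_n\|_r\le(2L)^{1/r}s\sqrt{nr/e}+9L^{1/r}\sqrt{lr}.$$

Choosing first $L$ and then $r_0$ large proves (2.4). $\square$

We will use this lemma together with the following form of Markov's inequality. If $0<c'<c$ and $\delta=2\log(c/c')$, then

$$\|Y\|_r\le c'\sqrt{nr/e}\quad\Longrightarrow\quad\mathbb P(|Y|>c\sqrt{nr})\le e^{-(1+\delta)r/2}.\tag{2.7}$$

The last lemma constructs stationary NOD sequences whose empirical processes have large oscillations of prescribed shapes near $x$. The idea of deriving negative dependence from the supermartingale property of products comes from dependent rounding (Srinivasan, 2001; Chekuri, Vondrák and Zenklusen, 2010). We apply it to random distribution functions, at infinitely many scales simultaneously.

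**Lemma 2.4.** *Let $h_n\to0$, $u=F(x)\in(0,1)$ and $0<s<\sigma(x)$. For all large $k$, let $n_k$ be strictly increasing positive integers, and let $\phi_k:[0,1]\to[-1,1]$ be Lipschitz with constant $1/w_k$, where $0<w_k\le1$. Assume that:*

- *the sets $W_k=\{\phi_k\ne0\}$ are pairwise disjoint;*
- *every neighbourhood of $u$ contains all but finitely many $W_k$;*
- *$n_kw_k^2/\log n_k\to\infty$.*

*Put $b_{k,n}=\int\phi_k(F(x-h_nv))\,dK(v)$. Then there is a strictly stationary ergodic NOD sequence with marginal density $f$ that has both of the following properties.*

*(i) For all large $k$, all $n\in[n_k,2n_k]$ and all $z>0$,*

$$\mathbb P\big(|T_n|\ge(zs|b_{k,n}|-1)\sqrt n\big)\ge\tfrac23\bar\Phi(z)-n_k^{-3}.$$

*(ii) Almost surely,*

$$\limsup_k\frac{|T_{n_k}|}{\sqrt{2n_k\log k}}\ge s\liminf_k|b_{k,n_k}|.$$

**Proof.** *Step 1: construction.* Choose $\eta>0$ such that $J=[u-\eta,u+\eta]\subset(0,1)$ and $(u-\eta)(1-u-\eta)>s^2$. Discard the finitely many $k$ with $W_k\not\subset J$. Let $\chi$ be the continuous function on $[0,1]$ that equals $1$ on $J$, vanishes at $0$ and $1$, and is linear on the two remaining intervals.

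Let $B_i$, $i\in\mathbb Z$, be independent standard Brownian motions. Let $\tau_i$ be the minimum of a constant $t_0$ and the exit time of $B_i$ from $(-(u-\eta),1-u-\eta)$. That exit time has mean $(u-\eta)(1-u-\eta)$, so we can fix $t_0$ with $\mathbb E\tau_i>s^2$. Note that $p_0:=\mathbb P(\tau_i=t_0)>0$. Put $I_i(t)=\mathbb I(t\le\tau_i)$, and $N_C(t)=\sum_{i\in C}I_i(t)$ for finite $C\subset\mathbb Z$.

Let $m_k$ be a power of $2$ within a factor $2$ of $\sqrt{n_k\log n_k}/w_k$. Then

$$m_k/n_k\to0,\qquad m_kw_k^2/\log n_k\to\infty.\tag{2.8}$$

Let $\omega$ be a Haar-distributed $2$-adic integer, and let $\xi_{k,j}$, $j\in\mathbb Z$, be further standard Brownian motions. All these objects are independent, and $\omega$ is known at time $0$.

A *$k$-block* is a set $C=\{j,\dots,j+m_k-1\}$ with $j\equiv\omega\pmod{m_k}$. It carries the label $k$, and we write $\xi_C=\xi_{k,j}$. Any two blocks are nested or disjoint as sets. Let $C_k(i)$ denote the $k$-block containing $i$. For a $k$-block $C$, define

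$$R_C(t)=\sum_{j\in C}\int_0^t\frac{I_j}{N_C}\,dB_j,\qquad Q_C(t)=\int_0^t\frac{d\xi_C}{\sqrt{N_C}},$$

where the integrands are zero when $N_C=0$. Let $\rho_C$ be the first time that $\max(|R_C|,|Q_C|)$ reaches $w_k/2$. For $a\in[0,1]$, set

$$G_i(t,a)=a+\chi(a)B_i(t\wedge\tau_i)+\sum_k\big[\phi_k(a)Q_{C_k(i)}-|\phi_k(a)|R_{C_k(i)}\big](t\wedge\tau_i\wedge\rho_{C_k(i)}).\tag{2.9}$$

As a function of $a$, the $k$th summand is $1$-Lipschitz and vanishes off $W_k$. The $W_k$ are disjoint open subsets of $J$, so the whole sum is $1$-Lipschitz. Thus $G_i(t,\cdot)$ has slope in $[0,2]$ on $J$. On the other two intervals its slopes are

$$1+\frac{B_i(t\wedge\tau_i)}{u-\eta}\quad\text{and}\quad1-\frac{B_i(t\wedge\tau_i)}{1-u-\eta},$$

which are nonnegative and bounded. Hence $G_i(t,\cdot)$ is a distribution function on $[0,1]$ whose density is bounded by a deterministic constant $c_0$. For fixed $a$, at most one summand in (2.9) is nonzero, and $G_i(\cdot,a)$ is a bounded continuous martingale starting at $a$.

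Take uniform variables $\zeta_i$ on $(0,1)$, independent of each other and of everything above. Using generalized inverses, put $U_i=G_i(t_0,\cdot)^{-1}(\zeta_i)$ and $X_i=F^{-1}(U_i)$. Given $\omega$ and the Brownian motions, the $X_i$ are independent, with distribution functions $G_i(t_0,F(\cdot))$. By the martingale property, each $X_i$ has distribution function $F$.

The sequence $(X_i)$ is a factor of the product of two systems: the ergodic rotation $\omega\mapsto\omega-1$, and the shift of the i.i.d. family $(B_i,(\xi_{k,i})_k,\zeta_i)_{i\in\mathbb Z}$. The product of an ergodic system and a mixing system is ergodic. So $(X_i)$ is strictly stationary and ergodic.

*Step 2: the sequence is NOD.* We claim that

$$d\langle G_i(\cdot,a),G_j(\cdot,a')\rangle_t\le0\qquad(i\ne j,\ a,a'\in[0,1]).\tag{2.10}$$

Only times with $I_i=I_j=1$ contribute. First let $a\in W_k$ and $a'\in W_l$, so that $\chi(a)=\chi(a')=1$. Put

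$$C=C_k(i),\quad D=C_l(j),\quad\alpha=\phi_k(a)\mathbb I(t\le\rho_C),\quad\alpha'=\phi_l(a')\mathbb I(t\le\rho_D).$$

At such times, the derivative of the covariation is

$$-\frac{|\alpha'|\,\mathbb I(i\in D)}{N_D}-\frac{|\alpha|\,\mathbb I(j\in C)}{N_C}+\frac{|\alpha\alpha'|\,N_{C\cap D}}{N_CN_D}+\frac{\alpha\alpha'\,\mathbb I(k=l,\ C=D)}{N_C}.$$

This vanishes if $C\cap D=\emptyset$. Otherwise we may assume by symmetry that $C\subset D$. Then $i\in D$ and the third term is $|\alpha\alpha'|/N_D$, so the first and third terms have a nonpositive sum. The fourth term can be nonzero only if $j\in C$, so the second and fourth terms also have a nonpositive sum.

If $a$ or $a'$ lies in no $W_k$, at most one of the first two terms remains, multiplied by a value of $\chi\ge0$. This proves (2.10).

By Itô's formula and (2.10), both $\prod_{i\le n}G_i(t,a_i)$ and $\prod_{i\le n}(1-G_i(t,a_i))$ are bounded supermartingales. Comparing their expectations at times $0$ and $t_0$, with $a_i=F(x_i)$, gives (1.3) with $g\equiv1$.

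*Step 3: the fluctuation at scale $k$.* Put

$$Z_{k,n}=\sum_{i=1}^nQ_{C_k(i)}(\tau_i\wedge\rho_{C_k(i)}),\qquad Z^*_{k,n}=\sum_{i=1}^nQ_{C_k(i)}(\tau_i)=\sum_C\int_0^{t_0}\frac{N_{C\cap[1,n]}}{\sqrt{N_C}}\,d\xi_C,$$

where the last sum is over $k$-blocks. Given $\omega$ and $(B_i)$, the variables $Z^*_{k,n}$ are centred Gaussian and are independent for different $k$. Keeping only the blocks contained in $[1,n]$, we see that the conditional variance of $Z^*_{k,n}$ is at least $\sum_{m_k<i\le n-m_k}\tau_i$. By Hoeffding's inequality and (2.8), this sum is at least $s^2n$ for all $n\in[n_k,2n_k]$, outside an event of probability exponentially small in $n_k$.

If a $k$-block satisfies $N_C(t_0)\ge p_0m_k/2$, then the quadratic variations of $R_C$ and $Q_C$ at time $t_0$ are at most $2t_0/(p_0m_k)$. Hoeffding's inequality and the exponential inequality for continuous martingales therefore give

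$$\mathbb P(\rho_C\le t_0\mid\omega)\le e^{-p_0^2m_k/2}+4\exp\Big(-\frac{p_0m_kw_k^2}{16t_0}\Big).$$

By (2.8), this tends to zero faster than any power of $n_k$. At most $2n_k$ of the $k$-blocks meet $[1,2n_k]$.

Thus, for large $k$, outside an event of probability at most $n_k^{-3}$, the following holds for every $n\in[n_k,2n_k]$: $Z_{k,n}=Z^*_{k,n}$, and the conditional variance of $Z^*_{k,n}$ is at least $s^2n$. Consequently,

$$\mathbb P(|Z_{k,n}|\ge zs\sqrt n)\ge2\bar\Phi(z)-2n_k^{-3}\qquad(n_k\le n\le2n_k).\tag{2.11}$$

We have $\sum_kn_k^{-3}<\infty$ and $\sum_k\bar\Phi(\sqrt{2\log k})=\infty$. Apply the first Borel–Cantelli lemma to the exceptional events, and the second one conditionally on $\omega$ and $(B_i)$. This gives

$$|Z_{k,n_k}|\ge s\sqrt{2n_k\log k}\quad\text{for infinitely many }k,\text{ a.s.}\tag{2.12}$$

*Step 4: passage to $T_n$.* Without changing any distribution, write $\xi_{k,j}=\epsilon_k\xi'_{k,j}$. Here the $\xi'_{k,j}$ are Brownian motions and the $\epsilon_k$ are symmetric signs, all independent of each other and of $\omega$, $(B_i)$ and $(\zeta_i)$. Let $\mathcal H$ be generated by $\omega$, $(B_i)$ and $(\xi'_{k,j})$. Let $\mathcal G$ be generated by $\mathcal H$ and the signs. The times $\rho_C$ and the variables $|Z_{k,n}|$ are $\mathcal H$-measurable.

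By (2.1) and (2.9),

$$\mathbb E(T_n\mid\mathcal G)=L_{k,n}+b_{k,n}Z_{k,n},$$

where $L_{k,n}$ does not involve $\epsilon_k$. Reversing $\epsilon_k$ reverses the sign of $Z_{k,n}$. Hence, given $\mathcal H$, we have $|\mathbb E(T_n\mid\mathcal G)|\ge|b_{k,n}Z_{k,n}|$ with probability at least $1/2$.

Conditional independence gives

$$\operatorname{Var}(T_n\mid\mathcal G)\le c_0n\int K^2\Big(\frac{x-y}{h_n}\Big)f(y)\,dy=o(n),$$

by dominated convergence, because $K$ is bounded and vanishes at infinity. By Chebyshev's inequality, for all $n$ beyond a deterministic threshold,

$$\mathbb P\big(|T_n|\ge|b_{k,n}Z_{k,n}|-\sqrt n\ \big|\ \mathcal H\big)\ge\tfrac13.\tag{2.13}$$

Together with (2.11), this proves (i).

The infinite set of indices in (2.12) is $\mathcal H$-measurable. Applying (2.13) and the reverse Fatou lemma along this set shows that the inequality in (ii) has probability at least $1/3$. Shifting the sample by one index changes each $T_n$ by at most $2\sup|K|$, so the upper limit in (ii) is shift invariant. By ergodicity, (ii) holds almost surely. $\square$

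## 3 Main Results and Proofs

We use the following assumptions.

**(H₁)** $K$ is integrable and right-continuous, $\int K=1$, and $K$ has total variation $V<\infty$.

**(H₂)** $h_n\downarrow0$ and $nh_n\to\infty$.

**(H₃)** $\{X_n\}$ is strictly stationary and WOD, with marginal density $f$, and $\liminf n^{-1}\log g(n)=0$.

**(H₄)** $K$ is the indefinite integral of an almost everywhere continuous function $K'$ with $\sup_v(1+|v|)^2|K'(v)|<\infty$.

**(H₅)** $\int v^2|K(v)|\,dv<\infty$, $\int vK(v)\,dv=0$, and $f$ is bounded and twice differentiable at $x$.

The Gaussian, Epanechnikov, triangular and biweight kernels satisfy all the conditions on $K$. Assumption (H₅) serves only to control the bias. It gives $|f(x+t)-f(x)-tf'(x)|\le c_1t^2$ for some $c_1$ and all $t$, and hence

$$\mathbb E\tilde f_n(x)-f(x)=\int K(v)\{f(x-h_nv)-f(x)\}\,dv=O(h_n^2).\tag{3.1}$$

Recall that $T_n=nh_n(\tilde f_n(x)-\mathbb E\tilde f_n(x))$.

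**Theorem 3.1.** *Suppose that (H₁)–(H₃) hold. For every $x$ and every $c>\sigma(x)V$,*

$$\sum_n\mathbb P\big(|T_n|>c\sqrt{2n\log n}\big)<\infty.\tag{3.2}$$

*Also, $\sup_y|T_n(y)|=O(\sqrt{n\log n})$ completely. If (H₅) holds as well, then*

$$|\tilde f_n(x)-f(x)|=O\Big(\sqrt{\frac{\log n}{nh_n^2}}+h_n^2\Big)\quad\text{completely}.\tag{3.3}$$

**Proof.** By Lemma 2.2 the sample is NOD. Take $r=2\log n$. By (2.1), Minkowski's integral inequality, (2.4) and the continuity of $\sigma$,

$$\|T_n\|_r\le\sqrt{nr/e}\int\big(\sigma(x-h_nv)+o(1)\big)\,|dK|(v)=(\sigma(x)V+o(1))\sqrt{nr/e}.$$

By (2.7), the terms of (3.2) are eventually at most $n^{-1-\delta}$ for some $\delta>0$.

For the uniform statement, choose $y_j$ with $F(y_j)=j/n$ for $1\le j<n$. Monotonicity gives $\sup_y|S_n(y)|\le1+\max_j|S_n(y_j)|$. Thus (2.1) and (2.3) imply

$$\mathbb P\big(\sup_y|T_n(y)|>V(t+1)\big)\le2ne^{-2t^2/n},$$

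which is summable for $t=\sqrt{2n\log n}$. Finally, (3.3) follows from (3.1) and (3.2). $\square$

**Remark 1.** In (1.4) we have $\kappa>\alpha/(1+\alpha)$. Convergence of that rate to zero therefore forces $\log g(n)=o(n)$, so (H₃) holds. The stochastic term in (3.3) is of strictly smaller order than (1.4) for every admissible $p$, $\alpha$ and $g$. The kernel need not be monotone.

**Remark 2.** The growth condition in (H₃) cannot be relaxed to $g(n)\le(1+\varepsilon)^n$, however small $\varepsilon\in(0,1)$ is. Let $f$ be bounded, and continuous and positive at $x$. Choose a continuous $\psi$ with $|\psi|\le\varepsilon$, $\int\psi f=0$ and $\psi(x)\ne0$. According to a single toss of a fair coin, draw an i.i.d. sequence from $f(1+\psi)$ or from $f(1-\psi)$. The resulting sequence is stationary with marginal density $f$, and it satisfies (1.3) with $g(n)=(1+\varepsilon)^n$. Yet $\tilde f_n(x)$ converges in probability to the random limit $f(x)(1\pm\psi(x))$.

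For almost sure convergence the rate can be improved further, with no additional condition on the bandwidth.

**Theorem 3.2.** *Suppose that (H₁)–(H₄) hold. For every $x$,*

$$\limsup_n\sqrt{\frac{nh_n^2}{2\log\log n}}\;\big|\tilde f_n(x)-\mathbb E\tilde f_n(x)\big|\le V\sqrt{F(x)(1-F(x))}\quad\text{a.s.}\tag{3.4}$$

*If (H₅) holds as well, then*

$$|\tilde f_n(x)-f(x)|=O\Big(\sqrt{\frac{\log\log n}{nh_n^2}}+h_n^2\Big)\quad\text{a.s.}\tag{3.5}$$

*In particular, if $h_n\asymp(\log\log n/n)^{1/6}$, the bound in (3.5) is $O((\log\log n/n)^{1/3})$.*

**Proof.** Again the sample is NOD. Fix $\theta\in(1,2)$. The sequences $\lfloor\log_\theta n\rfloor$ and $\lfloor\log_\theta(1/h_n)\rfloor$ are nondecreasing. Let $[N_j',N_j]$, $j\ge1$, be the successive maximal intervals of integers on which both are constant.

The sum of the two sequences increases by at least one from each interval to the next, and $1/h_n\le n$ eventually. Hence

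$$j\le2\log_\theta N_j+O(1),\qquad N_j\le\theta N_j'.\tag{3.6}$$

Let $k_\theta(v)$ be the supremum of $\rho|K'(\rho v)|$ over the countably many ratios $\rho=h_m/h_n$ that lie in $[1,\theta]$. By (H₄) and dominated convergence,

$$V_\theta:=\int k_\theta(v)\,dv\longrightarrow\int|K'(v)|\,dv=V\qquad(\theta\downarrow1).$$

For $n\in[N_j',N_j]$, the ratio $\rho=h_{N_j'}/h_n$ lies in $[1,\theta]$. A change of variable in (2.1) gives

$$|T_n|=\Big|\int S_n(x-h_{N_j'}v)\,\rho K'(\rho v)\,dv\Big|\le Y_j:=\int M_{N_j}(x-h_{N_j'}v)\,k_\theta(v)\,dv.$$

Take $r_j=2\log\log N_j$. Minkowski's inequality and (2.4) yield

$$\|Y_j\|_{r_j}\le(\sigma(x)V_\theta+o(1))\sqrt{N_jr_j/e}.$$

For each $c>\sigma(x)V_\theta$, (2.7) now provides $\delta>0$ such that, for large $j$,

$$\mathbb P\big(Y_j>c\sqrt{2N_j\log\log N_j}\big)\le(\log N_j)^{-1-\delta}.$$

These bounds are summable by (3.6). The Borel–Cantelli lemma gives

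$$\limsup_n\frac{|T_n|}{\sqrt{2n\log\log n}}\le\sqrt\theta\,\sigma(x)V_\theta\quad\text{a.s.}$$

Letting $\theta\downarrow1$ along a sequence proves (3.4). Combining it with (3.1) gives (3.5). $\square$

The next theorem shows that the orders and the constants in (3.2) and (3.4) are optimal.

**Theorem 3.3.** *Suppose that (H₁) and (H₂) hold, that $K$ is continuous at $0$, and that $h_n$ is regularly varying with index $-\beta$, where $0<\beta<1/2$. Let $f$ be any density that is continuous and positive at $x$. For every $0<c<\sigma(x)V$, there is a strictly stationary ergodic NOD sequence with marginal density $f$ such that*

$$\sum_n\mathbb P\big(|T_n|>c\sqrt{2n\log n}\big)=\infty\qquad\text{and}\qquad\limsup_n\frac{|T_n|}{\sqrt{2n\log\log n}}>c\quad\text{a.s.}\tag{3.7}$$

**Proof.** Choose $0<s<\sigma(x)$ and $\varepsilon\in(0,1)$ with $s(V-2\varepsilon)\sqrt{1-\varepsilon}>c$. The measure $dK$ has no atom at $0$. Hence there is a Lipschitz function $\phi$, compactly supported in $\mathbb R\setminus\{0\}$, with $|\phi|\le1$ and $\int\phi\,dK>V-\varepsilon$.

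Put $n_k=\lceil\exp(k^{1+\varepsilon})\rceil$. Since $F$ is bi-Lipschitz near $x$, for large $k$ the relation

$$\phi_k(F(y))=\phi\big((x-y)/h_{n_k}\big)$$

defines a Lipschitz function on $[0,1]$, for which we may take $w_k\asymp h_{n_k}$. Since $n_{k+1}/n_k\to\infty$, monotonicity and regular variation give $h_{n_{k+1}}/h_{n_k}\to0$. Thus the sets $W_k$ are eventually disjoint and shrink to $F(x)$. Moreover, $n_kw_k^2=n_k^{1-2\beta+o(1)}$. So Lemma 2.4 applies.

The map $\rho\mapsto\int\phi(\rho v)\,dK(v)$ is continuous. By regular variation, there is therefore $\delta\in(0,1)$ such that, for large $k$,

$$b_{k,n}=\int\phi(vh_n/h_{n_k})\,dK(v)\ge V-2\varepsilon\qquad(n_k\le n\le(1+\delta)n_k).$$

For these $n$, apply Lemma 2.4(i) with $z=\sqrt{2(1-\varepsilon)\log n}$. It gives

$$\mathbb P\big(|T_n|>c\sqrt{2n\log n}\big)\ge n^{-1+\varepsilon+o(1)}.$$

The sum over $n_k\le n\le(1+\delta)n_k$ tends to infinity, so the series in (3.7) diverges.

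Finally, $\log\log n_k\sim(1+\varepsilon)\log k$. By Lemma 2.4(ii), the upper limit in (3.7) is almost surely at least $s(V-2\varepsilon)/\sqrt{1+\varepsilon}>c$. $\square$

Assumption (H₄) cannot be omitted from Theorem 3.2. For Rosenblatt's rectangular kernel, the worst-case order is different.

**Theorem 3.4.** *Let $K=\frac12\mathbb I_{[-1,1)}$ and $h_n=n^{-\beta}$, where $0<\beta<1/2$. Let $f$ be continuous and positive at $x$. Under (H₃),*

$$\limsup_n\frac{|T_n|}{\sqrt{n\log n}}\le\sigma(x)\sqrt{1-2\beta}\quad\text{a.s.}\tag{3.8}$$

*For every $c<\sigma(x)\sqrt{1-2\beta}$, there is a strictly stationary ergodic NOD sequence with marginal density $f$ for which this upper limit exceeds $c$ almost surely.*

**Proof.** Here (2.1) reads $T_n=\frac12\{S_n(x+h_n)-S_n(x-h_n)\}$. Fix $\theta>1$ and put $N_j=\lceil\theta^j\rceil$. In the interval $[x-h_{N_{j-1}},x+h_{N_{j-1}}]$, choose a grid $\Gamma_j$ that contains the endpoints, has mesh at most $N_j^{-1/2}$, and has $O(N_j^{1/2-\beta})$ points. Since $F_n$ is monotone and $f$ is bounded near $x$,

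$$\max_{N_{j-1}<n\le N_j}|T_n|\le\max_{y\in\Gamma_j}M_{N_j}(y)+O(\sqrt{N_j}).$$

Let $c_2>\sigma(x)$ and $r_j=(1-2\beta)\log N_j$. By Lemmas 2.2 and 2.3, (2.7) and a union bound, there is $\delta>0$ with

$$\mathbb P\Big(\max_{y\in\Gamma_j}M_{N_j}(y)>c_2\sqrt{N_jr_j}\Big)=O\big(N_j^{-\delta(1/2-\beta)}\big).$$

This is summable in $j$. Apply the Borel–Cantelli lemma, and let $c_2\downarrow\sigma(x)$ and $\theta\downarrow1$, to obtain (3.8).

For the lower bound, choose $0<s<\sigma(x)$ and $0<\gamma<1/2-\beta$ with $s\sqrt{2\gamma}>c$. Put $n_k=\lceil k^{1/\gamma}\rceil$ and $d_k=\frac{\beta}{3\gamma}n_k^{-\beta-\gamma}$. Then $h_{n_k}-h_{n_{k+1}}\sim3d_k$. For large $k$, define

$$\phi_k(F(y))=\Big(1-\frac{|y-x-h_{n_k}|}{d_k}\Big)_+-\Big(1-\frac{|y-x+h_{n_k}|}{d_k}\Big)_+.$$

The sets $W_k$ are eventually disjoint and shrink to $F(x)$. We may take $w_k\asymp d_k$, so that $n_kw_k^2\asymp n_k^{1-2\beta-2\gamma}$. Also $b_{k,n_k}=1$ and $\log k\sim\gamma\log n_k$. By Lemma 2.4(ii), the upper limit in (3.8) is almost surely at least $s\sqrt{2\gamma}>c$. $\square$

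We now apply these results to the hazard estimator. When $F(x)<1$, put

$$T_n^H=nh_n\big\{(1-F(x))\tilde H_n(x)-\mathbb E\tilde f_n(x)\big\}.$$

**Theorem 3.5.** *Suppose that $f$ is bounded and $F(x)<1$.*

*(i) Under (H₁)–(H₃), (3.2) holds with $T_n^H$ in place of $T_n$. If (H₅) also holds, then*

$$|\tilde H_n(x)-H(x)|=O\Big(\sqrt{\frac{\log n}{nh_n^2}}+h_n^2\Big)\quad\text{completely}.$$

*(ii) Under (H₁)–(H₄),*

$$\limsup_n\sqrt{\frac{nh_n^2}{2\log\log n}}\;\Big|\tilde H_n(x)-\frac{\mathbb E\tilde f_n(x)}{1-F(x)}\Big|\le V\sqrt{\frac{F(x)}{1-F(x)}}\quad\text{a.s.}$$

*If (H₅) also holds and $h_n\asymp(\log\log n/n)^{1/6}$, then $|\tilde H_n(x)-H(x)|=O((\log\log n/n)^{1/3})$ a.s.*

*(iii) Under their respective hypotheses, Theorems 3.3 and 3.4 hold with $T_n^H$ in place of $T_n$.*

**Proof.** On the event $\{F_n(x)<1\}$,

$$T_n^H=\frac{1-F(x)}{1-F_n(x)}\,T_n+\frac{h_nS_n(x)\,\mathbb E\tilde f_n(x)}{1-F_n(x)},\tag{3.9}$$

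and $|\mathbb E\tilde f_n(x)|\le\sup f\cdot\int|K|$. All the samples in question are NOD. By (2.3), we have $|S_n(x)|\le\sqrt{n\log n}$ outside events with summable probabilities. Off those events, (3.9) gives

$$T_n^H=(1+o(1))T_n+o(\sqrt{n\log n}),$$

with deterministic bounds on both error terms. This transfers the convergence in (3.2) and the divergence in (3.7) to $T_n^H$, on applying those results with a constant strictly between $c$ and $\sigma(x)V$.

Next, apply (2.4) and (2.7) along $n=2^j$, with $r=2\log\log n$. This shows that $S_n(x)=O(\sqrt{n\log\log n})$ a.s. Hence

$$T_n^H=(1+o(1))T_n+o(\sqrt{n\log\log n})\quad\text{a.s.},$$

which transfers all the almost sure upper and lower bounds. The statements about $\tilde H_n(x)-H(x)$ then follow from (3.1). $\square$

## Conclusion

A strictly stationary WOD sequence is either NOD or has dominating coefficients that grow at least exponentially. Below exponential growth, the coefficients therefore play no role in kernel density and hazard estimation. The pointwise stochastic error is of order at most $\sqrt{\log n/(nh_n^2)}$ completely for kernels of bounded variation, and at most $\sqrt{\log\log n/(nh_n^2)}$ almost surely under (H₄). Under the hypotheses of Theorem 3.3, stationary ergodic samples show that neither these orders nor their constants can be improved.

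## References

Ba, P., Feng, Z., Shi, J. and Lyu, Y. 2026. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications, arXiv:2610.36496.

Chekuri, C., Vondrák, J. and Zenklusen, R. 2010. Dependent randomized rounding via exchange properties of combinatorial structures, *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*: 575–584.

Hall, P. 1981. Laws of the iterated logarithm for nonparametric density estimators, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **56**: 47–61.

Hsu, P. L. and Robbins, H. 1947. Complete convergence and the law of large numbers, *Proceedings of the National Academy of Sciences* **33**(2): 25–31.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications* **2018**: 71.

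Móricz, F. A., Serfling, R. J. and Stout, W. F. 1982. Moment and probability bounds with quasi-superadditive structure for the maximum partial sum, *The Annals of Probability* **10**(4): 1032–1040.

Nadaraya, E. A. 1965. On non-parametric estimates of density functions and regression curves, *Theory of Probability and Its Applications* **10**(1): 186–190.

Panconesi, A. and Srinivasan, A. 1997. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds, *SIAM Journal on Computing* **26**(2): 350–368.

Parzen, E. 1962. On estimation of a probability density function and mode, *The Annals of Mathematical Statistics* **33**(3): 1065–1076.

Rosenblatt, M. 1956. Remarks on some nonparametric estimates of a density function, *The Annals of Mathematical Statistics* **27**(3): 832–837.

Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms, *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*: 588–597.

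Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**(1): 109–124.

Wang, W., Wu, Q. and Tang, X. 2022. Kernel density estimation under widely orthant dependence, *Journal of University of Science and Technology of China* **52**(2): 2.

Watson, G. S. and Leadbetter, M. R. 1964. Hazard analysis I, *Biometrika* **51**: 175–184.

Zeblah, A. and Benaissa, S. New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
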